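# The exact step-size limit of the accelerated proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proximal bundle method (PBM) converges for every step size $1/\rho$ and every descent parameter $\beta\in(0,1)$. The guarantee for its accelerated version, due to Liao, Madden and Zheng, ties these parameters to the smoothness constant $M$. In this work, we show that such a tie is necessary and determine it exactly. For $\beta\ge0.774$, the accelerated PBM converges for all $M$-smooth convex functions and all admissible models *if and only if* $M/\rho\le\beta(3\beta-2)/(1-\beta)$, and its rate is then $\mathcal O(1/k^2)$. For smaller $\beta$, we find the exact limit for models that retain the cut at the center. The standard two-cut implementation also fails, at a value of $M/\rho$ less than $4$ above the displayed limit. Finally, we characterize the function classes on which one value of $\beta$ allows every step size. They include convex polynomials of bounded degree and $\ell_p$ regression. For convex quadratics, the exact requirement is $\beta\ge8/9$.

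## 1. Introduction

Bundle methods are valued in convex optimization because they need little tuning. Consider the problem
$$f^\star=\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex and differentiable and has a nonempty solution set $S$. The *proximal bundle method* (PBM) takes proximal steps of size $1/\rho$ on a lower model of $f$. It accepts a step when the actual decrease is at least a fraction $\beta$ of the predicted decrease. This test makes the method converge for every $\rho>0$ and $\beta\in(0,1)$ (Kiwiel, 1983, 2000). When $f$ is $M$-smooth, its complexity is $\mathcal O(1/\epsilon)$ (Díaz and Grimmer, 2023).

Several works add the momentum of Nesterov (1983) to the PBM. Ouorou (2020) controls the inner loop by prescribed tolerances, and Fersztand and Sun (2025) use smooth models and a stricter test. Zheng et al. (2026) remove the inner loop and use the step size $1/M$. Lin and Zhang (2026) obtain universal rates under quadratic growth by replacing the descent test with a gap-reduction test.

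The method of Liao, Madden and Zheng (2025) keeps both the classical test and the classical model assumptions. They prove an $\mathcal O(1/k^2)$ rate when
$$\frac M\rho\le\big(\sqrt{r-1}-1\big)^2\ \text{ and }\ r>2,\qquad\text{where } r:=\frac{\beta}{1-\beta}.\tag{1}$$
Steps much longer than $1/M$ are therefore allowed, provided that $\beta$ is chosen using $M$. Neither the classical PBM nor the accelerated exact proximal point method needs such a condition. It is natural to ask *how long a step the descent test can protect once momentum is present*. To our knowledge, no necessary condition has been published for this method.

In this work, we answer this question in three parts.

- We find the exact limit on $M/\rho$ (Theorem 1). The accelerated rate holds up to and including this limit, and beyond it the method need not converge at all.
- We show that the two-cut implementation has the same limit up to an additive constant (Theorem 2).
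- We show that the limit disappears on a function class precisely when its second differences satisfy a uniform doubling inequality (Theorem 3).

Section 2 reviews the method and states the problem. Section 3 presents the results, Section 4 proves them, and Section 5 concludes. Elementary computations are in the appendix.

## 2. Preliminaries and problem statement

### 2.1 The proximal descent subroutine

Let $L_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$ be the cut at $y$, and let $D_f(x,y)=f(x)-L_y(x)$. The subroutine $\mathtt{ProxDescent}(y,\beta,\rho)$ sets $u_1=y$ and computes trial points
$$u_{j+1}=\arg\min_x\Big\{\tilde f_j(x)+\frac\rho2\|x-y\|^2\Big\},\qquad j=1,2,\dots$$
It returns the first trial point that satisfies the descent test
$$f(y)-f(u_{j+1})\ge\beta\big(f(y)-\tilde f_j(u_{j+1})\big).\tag{2}$$
A rejected trial is a *null step*. The models are *admissible* if they satisfy the following standard conditions.

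**Assumption 1.** Each $\tilde f_j$ is convex and $L_{u_j}\le\tilde f_j\le f$. For $j>1$, it also dominates the aggregate cut $\tilde f_{j-1}(u_j)+\rho\langle y-u_j,\cdot-u_j\rangle$.

We call the models *centered* if also $\tilde f_j\ge L_y$ for all $j$. The *two-cut model* is the smallest admissible choice: $\tilde f_1=L_y$, and each later model is the maximum of $L_{u_j}$ and the aggregate cut.

It is classical that the subroutine terminates. For $M$-smooth $f$, the number of null steps per call is bounded in terms of $M/\rho$ and $\beta$ alone (Díaz and Grimmer, 2023; see Liao and Zheng, 2026, for sharper bounds). For such $f$, an $\mathcal O(1/k^2)$ outer rate thus gives total complexity $\mathcal O(1/\sqrt\epsilon)$.

### 2.2 The accelerated PBM

**Algorithm 1** (Liao, Madden and Zheng, 2025). Set $z_0=x_0$ and $A_0=0$. For $k=0,1,\dots$:

1. $a_k=(1+\sqrt{1+4A_k})/2$ and $A_{k+1}=A_k+a_k$;
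2. $y_k=(A_kx_k+a_kz_k)/A_{k+1}$;
3. $x_{k+1}=\mathtt{ProxDescent}(y_k,\beta,\rho)$;
4. $z_{k+1}=z_k-a_k(y_k-x_{k+1})$.

We have $a_0=1$ and $A_{k+1}=a_k^2$. For $k\ge1$, it follows that $\frac12\le a_k-a_{k-1}\le\frac58$ and $A_k\ge(k+1)^2/4$. Eliminating $z_k$ gives the usual momentum form
$$y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad\theta_0=0,\quad\theta_k=\frac{a_{k-1}-1}{a_k}.\tag{3}$$
Here $\theta_1=0$, $\theta_k\in(0,1)$ for $k\ge2$, and $\theta_k\to1$.

### 2.3 Problem statement

A *run* is a sequence produced by Algorithm 1 from some initial point with admissible models. A run *fails* if $\inf_kf(x_k)>f^\star$. Given a class of objectives, we seek the pairs $(\beta,\rho)$ for which no run fails, and we ask whether the accelerated rate holds for all these pairs.

## 3. Step-size limits for the accelerated PBM

### 3.1 The exact limit for smooth convex functions

Recall that $r=\beta/(1-\beta)$. Let $\beta_0=(4+\sqrt2)/7\approx0.7735$, which corresponds to $r=2+\sqrt2$. Define the continuous function
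$$c_\star(\beta)=\begin{cases}1,&0<\beta\le3/4,\\[1mm] \dfrac{2}{r-2+\sqrt{7-2r}},&3/4<\beta<\beta_0,\\[3mm] \dfrac{\beta(3\beta-2)}{1-\beta},&\beta_0\le\beta<1.\end{cases}$$

**Theorem 1.** *Let $\beta\in(0,1)$ and $M,\rho>0$.*

*(a) Suppose that $M/\rho\le c_\star(\beta)$ and that $f$ is convex and $M$-smooth. If $\beta<\beta_0$, suppose also that the models are centered. Then every run satisfies*
$$f(x_k)-f^\star\le\frac{4\rho\operatorname{dist}^2(x_0,S)}{(k+1)^2},\qquad k\ge1.$$

*(b) If $M/\rho>c_\star(\beta)$, then some convex $M$-smooth function on $\mathbb R^3$ has a failing run. This run has no null steps, and each of its models is centered and is the maximum of two tangent planes of $f$.*

In the worst case, there is thus no intermediate regime of slow convergence. Moreover, a descent test with $\beta\le3/4$ protects no step longer than $1/M$.

The example in part (b) is the squared distance to a disk, plus a quadratic in a third variable. The iterates circle the disk forever. For $\beta\le3/4$, their planar part solves
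$$x_{k+1}=2x_k-x_{k-1}-\nabla f(x_k)/\rho.$$
In other words, one extra cut can turn Nesterov's method into a frictionless heavy-ball iteration, and the descent test does not detect this.

**Remark 1.** Condition (1) was obtained by checking, at each step, the criterion of Monteiro and Svaiter (2013): the model error at $x_{k+1}$ is at most $\frac\rho2\|x_{k+1}-y_k\|^2$. That approach cannot give Theorem 1(a). Take $\rho=1$ and $f(x)=Mx^2/2$ with $M>1$. Let $x^+=1/M+1/\sqrt M$ and $y=x^++1$, and add the tangent of slope $1$ to $L_y$. The trial point is $x^+$, its error is $\frac12$, and the decrease is $1+\sqrt M+M/2$. If (1) fails, this step passes (2) strictly, so a slightly larger $x^+$ is accepted and violates the criterion. Our proof allows such violations and offsets them at the next iteration.

**Remark 2.** The run in part (b) has no null steps, so it is also a run of the single-loop method of Zheng et al. (2026) with step size $1/\rho$. Taking $\beta=1/2$ shows that their step size $1/M$ is the largest one valid for their class of models.

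### 3.2 The two-cut model

Theorem 1(b) uses the freedom in Assumption 1 to choose an unfavorable tangent plane. The next result shows that failure also occurs when the model contains only cuts computed by the algorithm.

**Theorem 2.** *Let $\beta\in(0,1)$ and*
$$\frac M\rho\ge\max\Big\{4,\ \frac2\beta,\ \frac1{1-\beta}\Big\}.$$
*There are a convex $M$-smooth function on $\mathbb R^3$ and an initial point for which Algorithm 1 with the two-cut model fails. Each call takes at most one null step.*

Since each call uses at most two cuts, the result also applies to the full cutting-plane model restarted at each call. For $\beta\ge\beta_0$, we have $c_\star(\beta)=\frac1{1-\beta}-1-3\beta$. Theorems 1 and 2 then place the limit of the two-cut method in an interval of length less than $4$.

| $\beta$ | Largest $M/\rho$ allowed by (1) | Exact limit $c_\star(\beta)$ | Two-cut failure from |
|---|---|---|---|
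| 0.8 | 0.54 | 1.6 | 5 |
| 0.9 | 3.34 | 6.3 | 10 |
| 0.99 | 79.2 | 96.03 | 100 |

### 3.3 Objectives that allow every step size

In both counterexamples, the curvature changes abruptly near the iterates. We now show that limiting such changes removes the restriction on $\rho$.

Write $\Delta f(x,v)=f(x+v)-2f(x)+f(x-v)$. For $\Lambda\ge4$, we call $f$ *$\Lambda$-doubling* if
$$\Delta f(x,2v)\le\Lambda\,\Delta f(x-v,v)\qquad\text{for all }x,v.\tag{4}$$
Related doubling conditions appear in the theory of the Monge–Ampère equation (Gutiérrez and Huang, 2000). Inequality (4) is preserved, with the same constant, by nonnegative linear combinations and by composition with affine maps.

We call a family $\mathcal F$ of differentiable convex functions on Euclidean spaces an *invariant class* if it is closed under these two operations and contains $t\mapsto t^2$. Let $\Lambda(\mathcal F)\in[4,\infty]$ be the least constant for which (4) holds throughout $\mathcal F$.

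**Theorem 3.** *Let $\rho>0$ be arbitrary.*

*(a) If $f$ is convex, differentiable and $\Lambda$-doubling, and $r\ge2\Lambda$, then every run satisfies*
$$f(x_k)-f^\star\le\frac{8\rho\operatorname{dist}^2(x_0,S)+2\big(f(x_0)-f^\star\big)}{(k+1)^2},\qquad k\ge1.$$

*(b) If $\mathcal F$ is an invariant class and $r<\Lambda(\mathcal F)$, then some $f\in\mathcal F$ on $\mathbb R^2$ has a failing run. If $r<8$, then some strongly convex quadratic on $\mathbb R^2$ has a failing run.*

An invariant class therefore admits a single $\beta<1$ that works for every step size if and only if $\Lambda(\mathcal F)<\infty$. Convex quadratics are $4$-doubling, so for them the exact requirement is $r\ge8$, that is, $\beta\ge8/9$.

Convex polynomials of degree at most $d$ are doubling with a constant that depends only on $d$. The functions $\|Bx-b\|_p^p$ with $1<p<\infty$ are doubling with a constant that depends only on $p$. Both facts are proved in Appendix A.3. These functions need not have Lipschitz gradients, and for them Theorem 3 bounds the number of outer iterations.

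## 4. Technical proofs

Dividing $f$ and all models by $\rho$ leaves the iterates unchanged. We therefore take $\rho=1$ and write $c$ for the rescaled smoothness constant $M/\rho$.

### 4.1 A potential inequality with slack

Let $g_k=y_k-x_{k+1}$, and let $\tilde f$ be the last model of the $k$th call. Optimality gives $g_k\in\partial\tilde f(x_{k+1})$, so
$$\ell_k:=\tilde f(x_{k+1})+\langle g_k,\cdot-x_{k+1}\rangle\le f.$$
Define the nonnegative quantities
$$\epsilon_k=(f-\ell_k)(x_{k+1}),\qquad\sigma_k=(f-\ell_k)(x_k),\qquad\delta_k=f(x_k)-f^\star.$$
The descent test (2) is equivalent to
$$r\epsilon_k\le f(y_k)-f(x_{k+1}).\tag{5}$$
Let $x^\star$ be the point of $S$ nearest to $x_0$, and set $V_k=A_k\delta_k+\frac12\|z_k-x^\star\|^2$. The next lemma is the standard potential estimate, except that it keeps the slack $\sigma_k$.

**Lemma 1.** *For all $k\ge0$,*
$$V_{k+1}-V_k\le A_{k+1}\big(\epsilon_k-\tfrac12\|g_k\|^2\big)-A_k\sigma_k.$$

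*Proof.* Since $\ell_k$ is affine, $A_{k+1}\ell_k(y_k)=A_k\ell_k(x_k)+a_k\ell_k(z_k)$. Also, $\ell_k(z_k)\le f^\star+\langle g_k,z_k-x^\star\rangle$. Hence
$$A_{k+1}\big(\delta_{k+1}-\epsilon_k+\|g_k\|^2\big)\le A_k(\delta_k-\sigma_k)+a_k\langle g_k,z_k-x^\star\rangle.$$
The claim follows by adding the identity
$$\tfrac12\|z_{k+1}-x^\star\|^2=\tfrac12\|z_k-x^\star\|^2-a_k\langle g_k,z_k-x^\star\rangle+\tfrac12A_{k+1}\|g_k\|^2.\qquad\square$$

### 4.2 Proof of Theorem 1(a)

One number $\alpha$ determines both the potential function and the counterexample. Its properties are checked in Appendix A.1.

**Lemma 2.** *For each $\beta\in(0,1)$, there is $\alpha\in[0,1/r]$ such that $c_\star\alpha\le1$ and*
$$c_\star\big(1-(r-1)\alpha+\alpha^2\big)=1-2\alpha,\tag{6}$$
$$c_\star(1-\alpha^2)\ge1,\qquad c_\star(1+2\alpha-r\alpha^2)\ge r-2.\tag{7}$$
*For $\beta\ge\beta_0$, one can take $\alpha=1/r$.*

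Since $f$ is also $c_\star$-smooth, we may assume $c=c_\star$. Smoothness and (5) give
$$r\epsilon_k\le\langle\nabla f(x_{k+1}),g_k\rangle+\tfrac c2\|g_k\|^2.$$
For centered models, we also have $\epsilon_k\le D_f(x_{k+1},y_k)\le\frac c2\|g_k\|^2$. Add these inequalities with weights $\alpha$ and $1-\alpha r$. The second weight is zero when $\beta\ge\beta_0$, so centering is not needed in that case.

Set $\gamma=\alpha/(1+c\alpha)$. Using (6) and then completing the square, we obtain
$$\begin{aligned}\epsilon_k-\tfrac12\|g_k\|^2&\le\alpha\langle\nabla f(x_{k+1}),g_k\rangle-\tfrac{\alpha(1+c\alpha)}2\|g_k\|^2-\tfrac\alpha2\|g_k\|^2\\&\le\tfrac\gamma2\|\nabla f(x_{k+1})\|^2-\tfrac\alpha2\|g_k\|^2.\end{aligned}\tag{8}$$
A nonnegative $c$-smooth function $h$ satisfies $h\ge\|\nabla h\|^2/(2c)$. Applying this to $f-\ell_k$ and minimizing over $g_k$ gives
$$\sigma_k+\tfrac\alpha2\|g_k\|^2\ge\tfrac1{2c}\|\nabla f(x_k)-g_k\|^2+\tfrac\alpha2\|g_k\|^2\ge\tfrac\gamma2\|\nabla f(x_k)\|^2.\tag{9}$$
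Insert (8) in Lemma 1, use $A_{k+1}\ge A_k$, and apply (9). This shows that
$$V_k-\tfrac\gamma2A_k\|\nabla f(x_k)\|^2$$
is nonincreasing in $k$. A gradient correction of this kind also appears in the potential for the optimized gradient method (Kim and Fessler, 2016; Park, Park and Ryu, 2023).

Finally, $\|\nabla f(x_k)\|^2\le2c\delta_k$ and $1-c\gamma=1/(1+c\alpha)\ge\frac12$. Therefore $\frac12A_k\delta_k\le V_0=\frac12\|x_0-x^\star\|^2$. The bound $A_k\ge(k+1)^2/4$ completes the proof. $\square$

### 4.3 Proof of Theorem 1(b)

We use cycles on roots of unity, which Goujaud, Taylor and Dieuleveut (2023) used for the heavy-ball method. Algorithm 1 starts at rest and has varying momentum, so a cycle of its limiting recursion is not yet a run. The next lemma overcomes this with one extra coordinate.

**Lemma 3.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and differentiable, with an everywhere finite conjugate $\phi^*$. Define*
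$$E(\eta,\xi)=\phi(\xi)+\phi^*(\eta-\xi)-\langle\eta-\xi,\xi\rangle.$$
*Let $(\xi_k)_{k\in\mathbb Z}$ be periodic. Suppose that, for every $k$, the point $\eta=2\xi_k-\xi_{k-1}$ satisfies*
$$rE(\eta,\xi_{k+1})<\phi(\eta)-\phi(\xi_{k+1}),\qquad E(\eta,\xi_{k+1})<D_\phi(\xi_{k+1},\eta).\tag{10}$$
*Then, for all small $\lambda>0$, the function $f(\xi,w)=\phi(\xi)+\frac\lambda2w^2$ has a run of the form $x_k=(\xi_k,w_k)$. The run has no null steps, and each model is the maximum of $L_{y_k}$ and one other tangent plane.*

*Proof.* Let $\eta_k=\xi_k+\theta_k(\xi_k-\xi_{k-1})$. By continuity and periodicity, there is $K$ such that (10) holds with $\eta=\eta_k$ for all $k\ge K$. For $W>0$, define
$$w_0=W,\qquad v_k=w_k+\theta_k(w_k-w_{k-1}),\qquad w_{k+1}=\frac{v_k}{1+\lambda}.$$
The ratios $v_k/W$ do not depend on $W$ and tend to $1$ as $\lambda\to0$. For small $\lambda$, we thus have $v_k\ge W/2$ for all $k<K$.

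Put $x_k=(\xi_k,w_k)$ and $y_k=(\eta_k,v_k)$, so that (3) holds. Let $\ell_k$ be the tangent plane of $f$ with slope $y_k-x_{k+1}$, which exists because $\phi^*$ is finite. Since $v_k-w_{k+1}=\lambda w_{k+1}$, its error at $x_{k+1}$ is $\epsilon_k=E(\eta_k,\xi_{k+1})$.

The last coordinate contributes $\frac\lambda2(v_k^2-w_{k+1}^2)$ to $f(y_k)-f(x_{k+1})$, and it contributes $\frac\lambda2(v_k-w_{k+1})^2$ to $D_f(x_{k+1},y_k)$. Both terms are positive multiples of $v_k^2$. For large $W$, it follows that
$$r\epsilon_k<f(y_k)-f(x_{k+1}),\qquad\epsilon_k<D_f(x_{k+1},y_k)\qquad\text{for all }k\ge0.$$
By the second inequality, the model $\max\{L_{y_k},\ell_k\}$ equals $\ell_k$ near $x_{k+1}$. Its proximal point at $y_k$ is therefore $x_{k+1}$. By the first inequality, this point is accepted. $\square$

Now let $c>c_\star$, and take $\alpha$ from Lemma 2. The coefficients of $c_\star$ in (7) are positive, so
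$$1+c\alpha^2<c,\qquad r(1+c\alpha^2)<2+c+2c\alpha.\tag{11}$$
Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $m$, set
$$\omega=e^{2\pi i/m},\qquad R=\frac1{2-2\cos(2\pi/m)},\qquad R_0=R-\alpha-\frac1c>0,$$
$$\xi_k=R\omega^k,\qquad\phi(\xi)=\tfrac c2\big(|\xi|-R_0\big)_+^2.$$
The function $\phi$ is convex and $c$-smooth, and $\phi^*(g)=R_0|g|+|g|^2/(2c)$.

The point $\eta=2\xi_k-\xi_{k-1}$ equals $\xi_{k+1}+\omega^k$. Since $\langle\omega^k,\xi_{k+1}\rangle=R-\frac12$, we get
$$E(\eta,\xi_{k+1})=\tfrac c2\big(\alpha+\tfrac1c\big)^2+R_0+\tfrac1{2c}-R+\tfrac12=\tfrac12(1+c\alpha^2).$$
As $m\to\infty$, we have $|\eta|-R\to1$, and the angle between $\eta$ and $\omega^k$ tends to zero. Hence, independently of $k$,
$$\phi(\eta)-\phi(\xi_{k+1})\to1+c\alpha+\tfrac c2,\qquad D_\phi(\xi_{k+1},\eta)\to\tfrac c2.$$
By (11), condition (10) holds for large $m$. Lemma 3, with $\lambda\le c$, gives a run on a convex $c$-smooth function with $f^\star=0$ and $f(x_k)\ge\phi(\xi_k)\ge1/(2c)$ for all $k$. $\square$

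### 4.4 Proof of Theorem 2

We prescribe values and gradients at all points that the algorithm visits, and then interpolate. This way of building counterexamples was developed systematically by Goujaud, Dieuleveut and Taylor (2023). For triples $P=(x,g,F)$ and $P'=(x',g',F')$, let
$$Q(P,P')=F-F'-\langle g',x-x'\rangle-\tfrac1{2c}\|g-g'\|^2.$$

**Lemma 4** (Azagra, Le Gruyer and Mudarra, 2018; for finite families, Taylor, Hendrickx and Glineur, 2017). *If $Q\ge0$ for all ordered pairs in a family of triples, then some convex $c$-smooth function satisfies $f(x)=F$ and $\nabla f(x)=g$ for every triple $(x,g,F)$ in the family.*

We also need a suitable rotation angle. The next lemma is proved in Appendix A.2.

**Lemma 5.** *For $c\ge4$, there are positive integers $q,m$ such that $\chi=2\pi q/m\in(0,\pi/2)$ and $s=2-2\cos\chi$ satisfy $c-1\le1/s\le c$ and $2q\le1/s-1$.*

Under the hypothesis of Theorem 2, we have $c-1\ge\max\{3,\ r,\ 3/(2\beta)\}$. Therefore
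$$1/c\le s\le\min\{1/3,\ 1/r,\ 2\beta/3\}.\tag{12}$$
Let $\omega=e^{i\chi}$. Then $2\omega^k-\omega^{k-1}=\omega^{k+1}+s\omega^k$.

**Step 1. Data for the limiting cycle.** Let $\tau=1+s\cos\chi$ and $p\in(s,1)$. Define $h$ on $[0,\tau]$ by $h(0)=0$, with $h'$ the piecewise linear function through
$$(0,0),\quad(s,s),\quad(1,p),\quad(\tau,1).$$
All three slopes of $h'$ lie in $(0,c)$. For the last one, this follows from $1-p<1-s/2=\cos\chi$ and $1/s\le c$. The value of $Q$ for the triples of $h$ at $t$ and $t'$ is therefore
$$Q_h(t,t')=\int_{t'}^t\big(h'(u)-h'(t')\big)\big(1-h''(u)/c\big)\,du>0\qquad(t\ne t').$$

Consider the finite family of planar triples
$$O=(0,0,0),\qquad X_k=\big(\omega^k,\ p\omega^k,\ h(1)\big),$$
$$\bar Y_k=\big(\omega^{k+1}+s\omega^k,\ \omega^{k+1},\ h(\tau)\big),\qquad\bar Z_k=\big(s\omega^k,\ s\omega^k,\ h(s)\big).$$
Each has the form $(x,h'(t)e,h(t))$, where $e$ is a power of $\omega$ and $t=\langle x,e\rangle$. The pair $(t,e)$ determines the triple. Expanding the definition of $Q$ gives
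$$Q(P,P')=Q_h(t,t')+h'(t')\,\big\langle e-e',\ x-h'(t)e/c\big\rangle.\tag{13}$$

We claim that $Q(P,P')>0$ whenever $P\ne P'$. If either triple is $O$, we may take $e=e'$, and the claim is immediate. Otherwise, it suffices to show that $x-h'(t)e/c$ is nonzero and makes an angle less than $\pi/m$ with $e$. The inner product in (13) is then positive for every other $m$th root of unity $e'$.

For $X_k$ and $\bar Z_k$, this vector is a positive multiple of $e$. For $\bar Y_k$, it equals $e\,(1-1/c+s\omega^{-1})$, and the angle is less than
$$\frac{s\chi}{1-s}\le\frac{\chi}{2q}=\frac\pi m.$$
This proves the claim.

**Step 2. The actual momentum.** Let $\eta_k=\omega^k+\theta_k(\omega^k-\omega^{k-1})$ and $\zeta_k=\eta_k-\omega^{k+1}$. Define
$$Y_k=\big(\eta_k,\ \omega^{k+1},\ h(\tau)-\tau+\langle\omega^{k+1},\eta_k\rangle\big),\qquad Z_k=\big(\zeta_k,\ \zeta_k,\ \tfrac12|\zeta_k|^2\big).$$
Then $Y_k-\bar Y_k\to0$ and $Z_k-\bar Z_k\to0$.

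For large $K_0$, the family $\{O\}\cup\{X_k,Y_k,Z_k:k\ge K_0\}$ satisfies $Q\ge0$. For pairs with different limiting triples, this follows from Step 1. Two triples $Y_k$ with the same limiting triple lie on one affine function. All triples $Z_k$ lie on $\frac12|\cdot|^2$, which is $c$-smooth.

Let $\phi$ interpolate this family. The following four quantities depend only on $Y_k$, $Z_k$ and $X_{k+1}$. Letting $k\to\infty$ and then $p\downarrow s$ gives
$$\begin{aligned}\phi(\eta_k)-\phi(\omega^{k+1})&\to\tfrac s2\big(1-\tfrac s2\big)(1+s),&\qquad\phi(\omega^{k+1})-\phi(\zeta_k)&\to s(1-s),\\D_\phi(\omega^{k+1},\eta_k)&\to\tfrac s2\big(1-\tfrac s2\big)(1-s),&D_\phi(\omega^{k+1},\zeta_k)&\to\tfrac{s^2}2.\end{aligned}$$
The first two limits sum to less than $3s/2$. The first exceeds $s/2$, and the third exceeds $s^2/2$ because $s\le1/3$. By (12), we can fix $p$ and then $K_0$ so that, for all $k\ge K_0$,
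$$\phi(\eta_k)-\phi(\zeta_k)<\beta,\tag{14a}$$
$$D_\phi(\omega^{k+1},\zeta_k)<D_\phi(\omega^{k+1},\eta_k),\tag{14b}$$
$$rD_\phi(\omega^{k+1},\zeta_k)<\phi(\eta_k)-\phi(\omega^{k+1}).\tag{14c}$$

Now run the two-cut subroutine at the center $\eta_k$. The first trial point is $\zeta_k$, with predicted decrease $1$, and it is rejected by (14a). The second model is $\max\{L_{\eta_k},L_{\zeta_k}\}$. By (14b), its gradient at $\omega^{k+1}$ is $\zeta_k=\eta_k-\omega^{k+1}$. The second trial point is thus $\omega^{k+1}$, and it is accepted by (14c).

**Step 3. Entering the cycle from rest.** Let $0<\lambda<\min\{1,2(1-\beta)\}$ and $\psi(w)=\frac\lambda2w_+^2$. For $W>0$, define
$$w_0=W,\qquad v_k=w_k+\theta_k(w_k-w_{k-1}),\qquad w_{k+1}=v_k-\psi'(v_k).$$
These numbers are proportional to $W$, and induction gives $w_{k+1}\le v_k\le w_k$.

Some $v_k$ is nonpositive. Otherwise, the ratios $t_k=w_k/w_{k-1}$ are all positive, and the arithmetic–geometric mean inequality gives
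$$t_{k+1}=(1-\lambda)\Big(1+\theta_k-\frac{\theta_k}{t_k}\Big)\le(1-\lambda)\frac{(1+\theta_k)^2}{4\theta_k}\,t_k\qquad(k\ge2).$$
Since $\theta_k\to1$, this forces $t_k\to0$. The equality then makes $t_{k+1}$ negative for large $k$, a contradiction.

Let $K$ be the first index with $v_K\le0$. For each fixed $k$, we have $v_k/W\to1$ as $\lambda\to0$. We can therefore fix $\lambda$ so that $K\ge\max\{K_0,2\}$. Then
$$w_0=v_0>w_1=v_1>w_2>v_2>\dots>w_K>0\ge v_K.\tag{15}$$

For $k<K$, redefine $Y_k=(\eta_k,\ \eta_k-\omega^{k+1},\ 0)$. Lift a planar triple $P=(\xi,g,F)$ to height $w$ by
$$P[w]=\big((\xi,w),\ (g,\psi'(w)),\ F+\psi(w)\big).$$
Consider the family in $\mathbb R^3$ consisting of
$$O[0],\qquad Y_k[v_k]\ \ (k\ge0),\qquad X_k[w_k]\ \ (k\ge2),\qquad Z_k[v_k]\ \ (k\ge K).$$
Because $\psi$ is convex and $\lambda$-smooth,
$$Q(P[w],P'[w'])\ge Q(P,P')+\Big(\frac1{2\lambda}-\frac1{2c}\Big)\big(\psi'(w)-\psi'(w')\big)^2.$$
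If both heights are nonpositive, the right side is nonnegative by Step 2. For any other pair of distinct triples, (15) shows that the last term is at least $\kappa W^2$, where $\kappa>0$ depends neither on the pair nor on $W$. The planar data are bounded independently of $W$. Hence $Q\ge0$ throughout the family when $W$ is large.

Lemma 4 now gives a convex $c$-smooth function $f$ on $\mathbb R^3$, and the triple $O[0]$ shows that $f^\star=0$. Start from $x_0=(\omega^0,W)$. We show by induction that $x_k=(\omega^k,w_k)$, so that $y_k=(\eta_k,v_k)$.

For $k<K$, the first trial point is $(\omega^{k+1},w_{k+1})$. Its value is prescribed by $Y_1[v_1]$ if $k=0$, and by $X_{k+1}[w_{k+1}]$ otherwise. The left side of (2) minus its right side equals $\lambda^2v_k^2(1-\lambda/2-\beta)$ plus a term independent of $W$. For large $W$, all these trials are accepted.

For $k\ge K$, the center and both trial points have height $v_k\le0$, so Step 2 applies unchanged. This completes the induction. Finally, $f(x_k)=h(1)>0$ for $k>K$, and $f(x_k)\ge\psi(w_k)>0$ for $k\le K$. The run therefore fails. $\square$

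### 4.5 Proof of Theorem 3

**Part (a).** Let $b=1/r$, so that $b\le\frac18$ and $b\Lambda\le\frac12$. Define
$$\mu_k=\epsilon_k+b(\delta_{k+1}-\delta_k).$$
By (5), $\mu_k\le b\big(f(y_k)-f(x_k)\big)$. In particular, $\mu_0\le0$ and $\mu_1\le0$.

Let $v=(x_{k+1}-x_k)/2$. Second differences of $\ell_k$ vanish and $f\ge\ell_k$, so $\Delta f(x_{k+1}-v,v)\le\epsilon_k+\sigma_k$. Convexity, (3) and (4) now give
$$\begin{aligned}f(y_{k+1})-f(x_{k+1})&\le\theta_{k+1}\big(f(x_{k+1}+2v)-f(x_{k+1})\big)\\&\le\theta_{k+1}\big(\delta_{k+1}-\delta_k+\Lambda(\epsilon_k+\sigma_k)\big).\end{aligned}$$
It follows that $\mu_{k+1}\le\theta_{k+1}\big(\mu_k+\frac12(\sigma_k-\epsilon_k)\big)$. Since $a_ka_{k+1}\theta_{k+1}=A_k$, this reads
$$2a_ka_{k+1}\mu_{k+1}\le2A_k\mu_k+A_k(\sigma_k-\epsilon_k).\tag{16}$$
On the other hand, Lemma 1 implies
$$V_{k+1}-V_k\le a_k\mu_k-ba_k(\delta_{k+1}-\delta_k)+A_k(\epsilon_k-\sigma_k).\tag{17}$$

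For $k\ge1$, set $U_k=V_k+2a_{k-1}a_k\mu_k+ba_{k-1}\delta_k$. Adding (16) and (17), and using $2A_k+a_k=a_{k-1}^2+a_k^2$, we get
$$\begin{aligned}U_{k+1}-U_k&\le(a_k-a_{k-1})^2\mu_k+b(a_k-a_{k-1})\delta_k\\&\le\tfrac12(\epsilon_k+b\delta_{k+1})+\tfrac18\delta_k.\end{aligned}$$
Since $A_k\le a_{k-1}a_k\le2A_k$ and $b\le\frac18$, we also have
$$U_k\ge A_k\big(2(\epsilon_k+b\delta_{k+1})+\tfrac12\delta_k\big).\tag{18}$$
Consequently,
$$U_{k+1}\le\Big(1+\frac1{4A_k}\Big)U_k\le\Big(1+\frac1{(k+1)^2}\Big)U_k,$$
and so $U_k\le e^{\pi^2/6-1}U_1\le2U_1$.

Lemma 1 and $\mu_0,\mu_1\le0$ give $U_1\le V_0+\epsilon_0+b\delta_1\le V_0+b\delta_0$. By (18),
$$\delta_k\le\frac{4U_1}{A_k}\le\frac{16(V_0+b\delta_0)}{(k+1)^2}\le\frac{8\|x_0-x^\star\|^2+2\delta_0}{(k+1)^2}.$$

**Part (b).** We first find an even, strongly convex function $\phi$ on $\mathbb R$, in the class under consideration, such that
$$\phi(3)-\phi(1)>r\big(\phi(1)-\phi(0)\big).\tag{19}$$
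If $r<8$, take $\phi(t)=t^2$. If $r<\Lambda(\mathcal F)$, restricting a suitable member to a line gives $h\in\mathcal F$ with $\Delta h(1,2)>r\Delta h(0,1)$. Set $\phi(t)=h(t)+h(-t)+\kappa t^2$. Then
$$\phi(3)-\phi(1)=\Delta\phi(1,2)\ge\Delta h(1,2),\qquad\phi(1)-\phi(0)=\Delta h(0,1)+\kappa,$$
so (19) holds for small $\kappa>0$.

We apply Lemma 3 to $N\phi$ and $\xi_k=(-1)^k$, with $N$ large. By symmetry, it suffices to check (10) for $\eta=3$ and $\xi_{k+1}=-1$. As $N\to\infty$,
$$E(3,-1)/N=\phi(1)+\phi^*(4/N)+4/N\ \to\ \phi(1)-\phi(0)>0.$$
For large $N$, the first inequality in (10) follows from (19). The second follows from convexity, since
$$D_\phi(-1,3)=\phi(1)-\phi(3)+4\phi'(3)\ge\phi(3)-\phi(1)\ge2\big(\phi(1)-\phi(0)\big).$$
The function $f(\xi,w)=N\phi(\xi)+\frac\lambda2w^2$ belongs to the class. The run given by Lemma 3 satisfies $f(x_k)-f^\star\ge N(\phi(1)-\phi(0))$ for all $k$. $\square$

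## 5. Conclusion

We have determined the exact step-size limit of the accelerated PBM on smooth convex functions. Momentum removes the unconditional convergence of the classical PBM, even with the two-cut model. Under a doubling condition, one fixed $\beta$ again allows every step size. Our exact thresholds concern whole classes of admissible models. For the two-cut model alone, the limit is determined only up to an additive constant, and its threshold on quadratics may be lower than $8/9$.

## Appendix A. Elementary computations

### A.1 Proof of Lemma 2

If $r\le3$, take $\alpha=0$. All claims follow from $c_\star=1$.

If $3<r<2+\sqrt2$, take $\alpha=(1-\sqrt{7-2r})/2$. This expression increases with $r$, so $0<\alpha<1/(2+\sqrt2)<1/r$. We have $r=3+2\alpha-2\alpha^2$ and $c_\star=1/(1-\alpha^2)$, and hence $c_\star\alpha\le1$. Substitution gives
$$1-(r-1)\alpha+\alpha^2=(1-2\alpha)(1-\alpha^2),\qquad1+2\alpha-r\alpha^2=(r-2)(1-\alpha^2).$$
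These identities prove (6) and (7).

If $r\ge2+\sqrt2$, take $\alpha=1/r$ and note that $c_\star=r(r-2)/(r+1)$. Then $c_\star\alpha<1$, identity (6) holds, and the second relation in (7) is an equality. The first becomes $(r-1)(r-2)\ge r$, which holds for $r\ge2+\sqrt2$. $\square$

### A.2 Proof of Lemma 5

The function $T(t)=1/(4\sin^2(\pi/t))$ increases from $1/4$ to $\infty$ on $[2,\infty)$. With $x=\pi/t$, the elementary inequality $x^2\cos x\le\sin^2x$ gives
$$T'(t)=\frac{x^2\cos x}{2\pi\sin^3x}\le\frac{\sqrt{T(t)}}\pi.$$
The closed interval on which $c-1\le T\le c$ therefore has length at least $\pi/\sqrt c$. It contains a fraction $m/q$ with $q=\lceil\sqrt c/\pi\rceil$. For $\chi=2\pi q/m$, we have $1/s=T(m/q)\ge3$, and in particular $\chi<\pi/2$.

It remains to check that $2q\le c-2$. If $c\le\pi^2$, then $q=1$ and $c\ge4$. Otherwise, $2q\le4\sqrt c/\pi\le4c/\pi^2\le c-2$. $\square$

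### A.3 Examples of doubling functions

It suffices to bound $\Delta h(1,2)$ by a multiple of $\Delta h(0,1)$ for every restriction $h$ of $f$ to a line.

If $f$ is a convex polynomial of degree at most $d$, these two quantities are
$$\int(2-|t-1|)_+\,|h''(t)|\,dt\qquad\text{and}\qquad\int(1-|t|)_+\,|h''(t)|\,dt.$$
Both are norms of $h''$ on the finite-dimensional space of polynomials of degree at most $d-2$. Their ratio is therefore bounded in terms of $d$.

For $h(t)=|t-t_0|^p$ with $p>1$, strict convexity gives $\Delta h(0,1)>0$. The ratio $\Delta h(1,2)/\Delta h(0,1)$ is continuous in $t_0$ and tends to $4$ as $|t_0|\to\infty$, so it is bounded in terms of $p$. Sums and affine compositions extend this bound to $\|Bx-b\|_p^p$. $\square$
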